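# Which Bridge Is Easier to Learn? Minimax Rates for Treatment and Outcome Bridges in Proxy Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy Causal Learning (PCL) recovers a causal effect under hidden confounding by learning either a treatment bridge or an outcome bridge. Experiments suggest that the treatment bridge is preferable when the outcome proxy $W$ is the more informative proxy, and the outcome bridge when the treatment proxy $Z$ is. We prove this ordering as a minimax theorem. The confounder has $s+1$ values, and the proxies carry signals of fixed strength among $d_Z$ and $d_W$ effective dimensions of noise. When both dimensions polynomially exceed the sample size $n$, the minimax risks of the treatment and outcome bridges are respectively
$$\frac{1}{\sqrt{d_Z}}\Big(\frac{d_Zd_W}{n^2}\Big)^{s}\qquad\text{and}\qquad\frac{1}{\sqrt{d_W}}\Big(\frac{d_Zd_W}{n^2}\Big)^{s},$$
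up to constants and truncation at one. We also determine both sample complexities for every pair of dimensions, and attain them with kernel algorithms. The treatment bridge equation can be solved with polynomially fewer samples than are needed to estimate the density ratio that defines it. For the effect itself, every weighting estimator and every imputation estimator is polynomially suboptimal.

## 1 INTRODUCTION

Observational studies seek the effect of a treatment $A$ on an outcome $Y$. A hidden variable $U$ that drives both makes ordinary regression misleading. PCL addresses this problem with two indirect measurements of $U$: a treatment proxy $Z$ and an outcome proxy $W$ (Kuroki and Pearl, 2014; Miao et al., 2018). These can be used in two ways. An *outcome bridge* is a function of $W$ that imputes the outcome. A *treatment bridge* is a function of $Z$ that reweights the data, and it solves an integral equation whose right-hand side is a density ratio (Cui et al., 2024).

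Bozkurt et al. (2025a) gave a kernel method for the treatment bridge that never estimates this ratio explicitly. They then asked when it should be preferred to outcome bridge methods. In their experiments it won when $W$ was the more informative proxy and lost when $Z$ was, and they left the analysis of this trade-off open. Their work raises a second question as well: does avoiding the density ratio actually reduce the amount of data required?

Upper bounds for particular algorithms cannot settle either question. We answer both through matching upper and lower bounds, for a finite confounder and proxies of arbitrary dimension. Our contributions are the following:

- We determine the sample complexity of each bridge. The treatment bridge is the cheaper one when $W$ has the smaller noise dimension, and conversely (Theorem 5.1).
- We determine the minimax rates. Both are parametric in low dimension. In high dimension their ratio is $\sqrt{d_W/d_Z}$ (Theorem 5.2).
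- We show that the treatment bridge can be learned when the density ratio cannot (Proposition 5.3).
- We show that an estimator using the statistics of both bridges is polynomially better than the best weighting or imputation estimator (Theorem 5.4).

Section (2) discusses earlier work, and Section (3) sets up the problem. Sections (4) and (5) give the algorithms and the results. All proofs are in the supplementary material (S.M.).

## 2 RELATED WORK

Outcome bridges have been estimated with kernels by Mastouri et al. (2021) and Singh (2023). Treatment bridges have been estimated by minimax learning (Kallus et al., 2021), with plug-in densities (Wu et al., 2024), and without them (Bozkurt et al., 2025a). Doubly robust estimators combine the two (Cui et al., 2024; Bozkurt et al., 2025b, 2026). We know of no earlier result that gives the two bridges different minimax rates in a common model.

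The closest setting is that of Deaner (2021), who observed that many proxies of a few confounders produce a low-rank problem, and gave conditions for root-$n$ inference. Meza and Singh (2025) bound the error of low-rank instrumental variable estimators. Without hidden confounding, Zeng et al. (2024) found the minimax rate, up to logarithms, for adjustment by a covariate with many levels. Huang et al. (2018) showed that recovering a low-rank $d\times d$ probability matrix takes order $d$ samples. Our results mainly concern sample sizes below that threshold.

Several of our tools are borrowed. Products of independent empirical operators are used by Kong and Valiant (2017, 2018) and in higher-order influence functions (Robins et al., 2008). Projecting noisy moments onto those of an atomic measure follows Wu and Yang (2020). The polynomial built from that measure is the conjugate gradient polynomial (Golub and Meurant, 2010). Our hard instances use the paired signs of Paninski (2008), and we analyze them with the even-subgraph expansion of the Ising model.

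## 3 PROBLEM SETTING AND IDENTIFICATION

### 3.1 Problem Setting

We observe $n$ independent records $(A_i,Y_i,Z_i,W_i)$. Fix a treatment level $a$, and call a record *treated* if $A_i=a$. The dose-response at $a$ is $f=\mathbb E[\mathbb E[Y\mid A=a,U]]$. Let $\phi_Z,\phi_W$ be the feature maps of kernels with separable reproducing kernel Hilbert spaces $\mathcal H_Z,\mathcal H_W$. The integer $s\ge1$ and the constant $\kappa\ge1$ are known.

**Assumption 3.1 (Proxies).** $Y\perp Z\mid U,A$ and $W\perp(Z,A)\mid U$. Moreover, $U$ has $s+1$ values, $|Y|\le1$, and $P(A=a)\ge1/\kappa$.

**Assumption 3.2 (Completeness).** The $s$-th singular value of
$$\Gamma=\operatorname{Cov}(\phi_Z(Z),\phi_W(W)\mid A=a):\mathcal H_W\to\mathcal H_Z$$
is at least $1/\kappa$.

**Assumption 3.3 (Noise dimension).** For $F\in\{Z,W\}$, there is a trace-class operator $\Sigma_F$ such that, for every $u$,
$$\mathbb E[\phi_F(F)\otimes\phi_F(F)\mid U=u,A=a]\preceq\Sigma_F\preceq I,\qquad \operatorname{tr}\Sigma_F^2\le d_F .$$

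We take $d_Z,d_W\ge1$. Assumption (3.2) fixes the strength of the signal, and $d_F$ counts the directions of noise in which that signal is hidden. The proxy with the smaller $d_F$ is the more informative one in this sense.

One example is a proxy in $\mathbb R^{d_F}$ with the linear kernel and conditional second moments bounded by $I$. Another is the **categorical model**. Here $A\in\{0,1\}$, $a=1$, the proxy $F$ has $d_F\ge2s$ levels, its kernel is $(d_F/4)\mathbf 1[\cdot=\cdot]$, and $\kappa\ge72s^4$. Assumption (3.3) then says that every level has conditional probability at most $4/d_F$.

Let $r(w)=p(w)/p(w\mid a)$ be the density ratio. We measure a candidate bridge by the residual of its equation:
$$\mathcal L_T(\varphi)=\mathbb E\big[(r(W)-\mathbb E[\varphi(Z)\mid W,A=a])^2\mid A=a\big],$$
$$\mathcal L_O(h)=\mathbb E\big[\mathbb E[Y-h(W)\mid Z,A=a]^2\mid A=a\big].$$
These are the population losses of Bozkurt et al. (2025a) and of two-stage outcome bridge regression, restricted to level $a$.

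**Definition 3.4.** The two classes of effect estimators are:

i) *Weighting estimators:* $\hat f=b_0+\sum_i b_iY_i$, where the $b_i$ are arbitrary functions of $(A_j,Z_j,W_j)_{j\le n}$.

ii) *Imputation estimators:* $\hat f=b_0+\sum_{i:A_i\ne a}h_i(W_i)$, where $b_0$ and the functions $h_i$ depend arbitrarily on the treatments and the treated records.

The first class contains the estimator of Bozkurt et al. (2025a) whenever its tuning does not use the outcomes. The second contains every method that fits an outcome bridge on the treated records and averages it.

**Definition 3.5.** The symbol $\mathcal R_T$ stands for either of
$$\inf_{\hat\varphi}\sup_P\mathbb E\,\mathcal L_T(\hat\varphi),\qquad \inf_{\hat f\text{ weighting}}\sup_P\mathbb E(\hat f-f)^2 .$$
The suprema range over laws satisfying Assumptions (3.1)–(3.3), and $\hat\varphi$ may use all the data. We define $\mathcal R_O$ in the same way from $\mathcal L_O$ and imputation estimators. **Every bound below holds under both meanings.**

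### 3.2 Identification of the Bridges

Write $p_u=P(U=u)$, $q_u=P(U=u\mid A=a)$ and $y_u=\mathbb E[Y\mid U=u,A=a]$. Let $\mu_u,\nu_u$ be the means of $\phi_Z(Z),\phi_W(W)$ given $U=u,A=a$. Let $\bar y,\mu,\nu$ be the $q$-averages of $y_u,\mu_u,\nu_u$. Define
$$g=\operatorname{Cov}(\phi_Z(Z),Y\mid A=a),\qquad \Delta=\mathbb E\phi_W(W)-\nu .$$
The next lemma restates finite-rank identification (Miao et al., 2018; Deaner, 2021). A superscript $+$ denotes the pseudoinverse.

**Lemma 3.6.** The operator $\Gamma$ has rank $s$. Its range contains $g$ and each $\mu_u-\mu$. The range of $\Gamma^*$ contains $\Delta$ and each $\nu_u-\nu$. With $\varphi_\star=(\Gamma^*)^+\Delta$ and $h_\star=\Gamma^+g$,
$$1+\langle\varphi_\star,\mu_u-\mu\rangle=p_u/q_u,\qquad \bar y+\langle h_\star,\nu_u-\nu\rangle=y_u,$$
$$f-\bar y=\langle\varphi_\star,g\rangle=\langle h_\star,\Delta\rangle .$$

Let $\sigma_1,\dots,\sigma_s\in[1/\kappa,1]$ be the nonzero singular values of $\Gamma$, and put $\lambda_i=\sigma_i^2$. Let $g_i,\Delta_i\in[-2,2]$ be the coordinates of $g,\Delta$ in the singular bases. Then $f=\bar y+\sum_i g_i\Delta_i/\sigma_i$.

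## 4 METHODS

### 4.1 Chain Statistics

In high dimension none of $\Gamma,g,\Delta$ need be estimable in norm. We instead estimate the scalars
$$\alpha_j=\langle g,(\Gamma\Gamma^*)^jg\rangle=\sum_i g_i^2\lambda_i^j,\qquad \beta_j=\langle\Delta,(\Gamma^*\Gamma)^j\Delta\rangle=\sum_i\Delta_i^2\lambda_i^j,$$
$$\chi_j=\langle g,\Gamma(\Gamma^*\Gamma)^j\Delta\rangle=\sum_i g_i\Delta_i\sigma_i\lambda_i^j .$$

Divide the first half of the sample into a fixed number of equal blocks, and do the same with the treated records of the second half. On a treated block, let $\hat\Gamma$ be the average of
$$\tfrac12(\phi_Z(Z)-\phi_Z(Z'))\otimes(\phi_W(W)-\phi_W(W'))$$
over disjoint pairs of records. Define $\hat g$ in the same way, with $Y$ in place of $\phi_W(W)$. Let $\hat y,\hat\mu,\hat\nu$ be treated block means. Let $\hat\Delta$ be the mean of $\phi_W(W)$ on a first-half block, minus $\hat\nu$.

The *chain estimate* of a product replaces each factor by its estimate, using fresh blocks for each factor. It is unbiased, and can be evaluated from kernel matrices.

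If the second half has fewer than $n/(4\kappa)$ treated records, or $n$ is too small to fill the blocks, we return the defaults $\hat\varphi=1$, $\hat h=0$, $\hat f=0$.

### 4.2 Algorithms to Estimate the Bridges

**Algorithm 4.1 (Treatment bridge).**

*First stage.* Compute chain estimates $\hat\beta_0,\dots,\hat\beta_{2s-1}$. Choose $s$ pairs $(\hat\lambda_i,\hat\pi_i)\in[\kappa^{-2},1]\times[0,4]$ minimizing $\max_j|\sum_i\hat\pi_i\hat\lambda_i^j-\hat\beta_j|$. Define the coefficients $\hat x_j$ by
$$\hat R(\lambda)=\prod_{i=1}^s(1-\lambda/\hat\lambda_i)=1-\sum_{j\ge0}\hat x_j\lambda^{j+1}.$$

*Second stage.* Let $\hat\varphi_j$ be the chain estimate of $\Gamma(\Gamma^*\Gamma)^j\Delta$. Set
$$\hat\varphi_\star=\sum_j\hat x_j\hat\varphi_j,\qquad \hat\varphi(z)=1+\langle\hat\varphi_\star,\phi_Z(z)-\hat\mu\rangle .$$

*Third stage.* Return the weighting estimator $\hat f=\hat y+\langle\hat\varphi_\star,\hat g\rangle$.

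**Algorithm 4.2 (Outcome bridge).** Replace $(\Gamma,\Delta,\beta_j)$ by $(\Gamma^*,g,\alpha_j)$ in the construction of $\hat\varphi_\star$, and call the result $\hat h_\star$. Return
$$\hat h(w)=\hat y+\langle\hat h_\star,\phi_W(w)-\hat\nu\rangle$$
and the imputation estimator $\hat f=\hat y+\langle\hat h_\star,\hat\Delta\rangle$.

In low dimension we use a variant that fits the eigenvalues to traces; see S.M. (Sec. 8.3).

## 5 CONSISTENCY AND MINIMAX RATES

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$, $\kappa$ and, where it appears, $\eta$. Put $\rho=d_Zd_W/n^2$ and
$$n_T=\frac{\sqrt{d_Zd_W}}{\min\{d_Z^{1/(4s)},\,d_W^{1/(4s-2)}\}},\qquad n_O=\frac{\sqrt{d_Zd_W}}{\min\{d_W^{1/(4s)},\,d_Z^{1/(4s-2)}\}} .$$

**Theorem 5.1 (Sample complexity).** For all kernels and dimensions,
$$\mathcal R_T\le C\sqrt{n_T/n},\qquad \mathcal R_O\le C\sqrt{n_O/n}.$$
In the categorical model, $\mathcal R_T\ge c$ if $n\le c\,n_T$, and $\mathcal R_O\ge c$ if $n\le c\,n_O$.

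**Theorem 5.2 (Rates).** Fix $\eta\in(0,1/2]$ and let $n\ge n_0(s,\kappa,\eta)$. In the categorical model:

i. If $d_Z,d_W\le n^{1-\eta}$, then $\mathcal R_T\asymp\mathcal R_O\asymp1/n$.

ii. If $d_Z,d_W\ge n^{1+\eta}$, then
$$\mathcal R_T\asymp\min\Big\{1,\frac{\rho^s}{\sqrt{d_Z}}\Big\},\qquad \mathcal R_O\asymp\min\Big\{1,\frac{\rho^s}{\sqrt{d_W}}\Big\}.$$

The upper bounds hold for all kernels.

The upper bounds are proved in S.M. (Sec. 8), and the lower bounds in S.M. (Sec. 9).

**Comparison of the two bridges.** If $d_W\le d_Z$, then
$$n_O/n_T=\min\{d_Z/d_W,\ d_W^{1/(2s-1)}\}^{1/(4s)}\ge1 .$$
For example, take a binary confounder, $d_W=n^{1.1}$ and $d_Z=n^{1.5}$. The treatment bridge has risk of order $n^{-0.15}$, while no outcome bridge learner is uniformly consistent.

The mechanism is visible in $\beta_{2s-1}$. To calibrate the treatment bridge, one must follow $\Delta$ through all the latent directions and back. This chain passes $2s$ times through $\mathcal H_W$ but only $2s-1$ times through $\mathcal H_Z$. The treatment bridge therefore pays once more for the noise in $W$, and the outcome bridge pays once more for the noise in $Z$.

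This ordering agrees with the experiments of Bozkurt et al. (2025a), who attributed it to violations of completeness. Our theorems show that it also arises when both proxies are complete and both bridges exist.

**A discontinuous transition.** Let $d_Z=d_W=n^{x}$. The risk of either bridge has exponent $-1$ for every $x<1$, but its exponent tends to $-1/2$ as $x\downarrow1$.

**Comparison to density ratio estimation.** The density ratio has a higher threshold.

**Proposition 5.3.** In the categorical model with $n\le c\,d_W$,
$$\inf_{\hat r}\sup_P\mathbb E\|\hat r-r\|^2_{L^2(p(w\mid a))}\ge c .$$

For $d_Z=d_W=d$ and $d^{1-1/(4s)}\ll n\ll d$, Algorithm (4.1) thus solves the bridge equation although its right-hand side cannot be estimated. This is possible because the conditional expectation that would turn $\hat\varphi$ into an estimate of $r$ is also unknown.

**Using both bridges.** The effect is easier to estimate than either bridge.

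**Theorem 5.4.** For all kernels and $d_Z,d_W\ge n$, an estimator based on the three families $\hat\alpha_j,\hat\beta_j,\hat\chi_j$ satisfies $\mathbb E(\hat f-f)^2\le C\rho^s/n$.

In case (ii) of Theorem (5.2), the inequality $\rho^s\le\sqrt{d_Z}$ implies $n/\sqrt{d_Z}\ge n^\eta$. Hence, whenever weighting is consistent there, this estimator improves on it by a power of $n$. The same holds for imputation.

For a binary confounder and two proxies with $d$ levels, the density ratio needs at least order $d$ records. Either bridge needs order $d^{3/4}$, and order $d^{2/3}$ suffices for the effect.

## 6 CONCLUSION

The two bridges identify the same effect, but they are not equally hard to learn. With a finite confounder, the minimax choice is the treatment bridge when the outcome proxy has the smaller noise dimension, and the outcome bridge in the opposite case. Avoiding the density ratio can save a polynomial factor in sample size.

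Our results concern a treatment level of positive probability, a known number of latent classes, and signals of fixed strength. Outside the two regimes of Theorem (5.2), we determine the sample complexity but not the exact rate. Continuous confounders and failures of completeness are not covered.

## References

Bozkurt, B., Deaner, B., Meunier, D., Xu, L., and Gretton, A. (2025a). Density ratio-based proxy causal learning without density ratios. *AISTATS*.

Bozkurt, B., Zenati, H., Meunier, D., Xu, L., and Gretton, A. (2025b). Density ratio-free doubly robust proxy causal learning. *NeurIPS*.

Bozkurt, B., Galashov, A., Meunier, D., Shen, Z., Gretton, A., and Zenati, H. (2026). Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA*.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

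Golub, G. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Huang, Q., Kakade, S., Kong, W., and Valiant, G. (2018). Recovering structured probability matrices. *ITCS*.

Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.

Mastouri, A., et al. (2021). Proximal causal learning with kernels: Two-stage estimation and moment restriction. *ICML*.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

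Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.

Singh, R. (2023). Kernel methods for unobserved confounding: Negative controls, proxies, and instruments. Preprint.

Wu, Y., Fu, Y., Wang, S., and Sun, X. (2024). Doubly robust proximal causal learning for continuous treatments. *ICLR*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

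---

# Supplementary Materials

Section (7) proves identification, Section (8) the upper bounds, and Section (9) the lower bounds.

## 7 IDENTIFICATION PROOFS

*Proof of Lemma (3.6).* Assumption (3.1) gives
$$\Gamma=\sum_uq_u(\mu_u-\mu)\otimes(\nu_u-\nu),\quad g=\sum_uq_uy_u(\mu_u-\mu),\quad \Delta=\sum_up_u(\nu_u-\nu).$$
Each centered family satisfies the linear relation with coefficients $q_u$. The rank of $\Gamma$ is therefore less than the number of positive $q_u$. By Assumption (3.2), all $q_u$ are positive and the rank is $s$. The centered families then span the ranges of $\Gamma$ and $\Gamma^*$, and their only linear relations are the multiples of $(q_u)$.

The equation $\Gamma^*\varphi_\star=\Delta$ says that $q_u\langle\varphi_\star,\mu_u-\mu\rangle-p_u$ is such a multiple. Summing over $u$ shows that it equals $-q_u$. Likewise, $\Gamma h_\star=g$ makes $\langle h_\star,\nu_u-\nu\rangle-y_u$ constant, and averaging shows that the constant is $-\bar y$. The formulas for $f=\sum_up_uy_u$ follow. ∎

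Bayes' rule gives $r(W)=\mathbb E[p_U/q_U\mid W,A=a]$. Conditional independence and Jensen's inequality then yield
$$\mathcal L_T(\varphi)\le\sum_uq_u\big(\mathbb E[\varphi(Z)\mid u,a]-p_u/q_u\big)^2,\qquad \mathcal L_O(h)\le\sum_uq_u\big(\mathbb E[h(W)\mid u]-y_u\big)^2. \tag{1}$$
In particular, the default outputs have loss at most $C$.

## 8 CONSISTENCY RESULTS

The default outputs are used with probability at most $C/n$, which is absorbed in every bound below. We therefore condition on the treatments in the second half, and assume that all blocks have at least $cn$ records.

### 8.1 Variance of Chain Statistics

A scalar chain is a product $X_1\cdots X_\ell$ of independent operators $X_i:\mathcal H_i\to\mathcal H_{i-1}$. Here $\mathcal H_0=\mathcal H_\ell=\mathbb R$, and the inner spaces alternate between $\mathcal H_Z$ and $\mathcal H_W$. Write $\Sigma_i,d_i$ for the corresponding quantities in Assumption (3.3), with $\Sigma_0=\Sigma_\ell=1$.

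Our factors, viewed as elements of tensor product spaces, satisfy
$$\|\mathbb EX_i\|_{HS}\le C,\qquad \operatorname{Cov}(X_i)\preceq (C/n)\,\Sigma_{i-1}\otimes\Sigma_i. \tag{2}$$
For $\hat\Gamma$, condition on the latent values of a pair of records. The two feature differences are then independent, with second moments at most $4\Sigma_Z$ and $4\Sigma_W$. For $\hat g$, $\hat\Delta$, $\mu_u-\hat\mu$ and $\nu_u-\hat\nu$, the bounds follow directly from Assumption (3.3) and $|Y|\le1$.

**Lemma 8.1.** Under (2), for bounded $\ell$,
$$\operatorname{Var}(X_1\cdots X_\ell)\le C\sum_{\emptyset\ne I\subseteq\{1,\dots,\ell\}}n^{-|I|}\prod_{i:\ i,i+1\in I}d_i .$$

*Proof.* Split each factor into its mean and its centered part. The terms of the expanded product are orthogonal. Consider the term $X'_1\cdots X'_\ell$ that is centered exactly on $I$. Set $G_0=1$ and $G_i=\mathbb E[X_i'^*G_{i-1}X_i']$, so that $G_\ell$ is its second moment.

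Diagonalizing $G_{i-1}$ and applying (2) gives
$$G_i\preceq (C/n)\operatorname{tr}(G_{i-1}\Sigma_{i-1})\,\Sigma_i\quad(i\in I),\qquad \operatorname{tr}G_i\le C\|G_{i-1}\|\quad(i\notin I).$$
Inductively, $G_i\preceq c_i\Sigma_i$ for $i\in I$ and $\operatorname{tr}G_i\le c_i$ for $i\notin I$, with $c_0=1$. Since $\|\Sigma_i\|\le1$, we may take
$$c_i/c_{i-1}=\begin{cases}C,& i\notin I,\\ C/n,& i\in I,\ i-1\notin I,\\ Cd_{i-1}/n,& i-1,\ i\in I.\end{cases}$$
Multiplying these ratios proves the claim. ∎

Each summand factors over the maximal runs of consecutive indices in $I$. A run of length $2j+1$ contributes $\rho^j/n$. A run of length $2j$ contributes $\rho^j/d_Z$ if $\mathcal H_W$ occurs more often in its interior, and $\rho^j/d_W$ otherwise.

### 8.2 Upper Bounds in Theorems (5.1) and (5.2-ii)

By symmetry it suffices to treat Algorithm (4.1). Let $\hat\psi$ be $\hat g$ or $\mu_u-\hat\mu$. Its mean $\psi$ is a bounded vector in the range of $\Gamma$, with coordinates $\psi_i$. Let $N_j$ be the centered chain $\langle\hat\psi,\hat\varphi_j\rangle-\mathbb E\langle\hat\psi,\hat\varphi_j\rangle$. Then
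$$\langle\hat\psi,\hat\varphi_\star\rangle-\langle\psi,\varphi_\star\rangle=\sum_j\hat x_jN_j-\sum_i\frac{\psi_i\Delta_i}{\sigma_i}\hat R(\lambda_i).$$
The $\hat x_j$ are bounded. Lemma (3.6) and (1) therefore show that both risks of the algorithm are at most
$$C\Big(\frac1n+\sum_j\mathbb EN_j^2+\mathbb E\sum_i\Delta_i^2\hat R(\lambda_i)^2\Big). \tag{3}$$

Let $Q$ and $\hat Q$ be the monic polynomials with roots $\lambda_i$ and $\hat\lambda_i$. The polynomial $\hat Q(\hat Q-Q)$ has bounded coefficients and degree at most $2s-1$. It vanishes at each $\hat\lambda_i$ and equals $\hat Q^2$ at each $\lambda_i$. Integrate it against $\sum_i\Delta_i^2\delta_{\lambda_i}-\sum_i\hat\pi_i\delta_{\hat\lambda_i}$.

The true parameters are feasible in the first stage. Hence the moments of this signed measure up to order $2s-1$ are at most $2\max_j|\hat\beta_j-\beta_j|$ in absolute value. Since $\hat R=\hat Q/\hat Q(0)$,
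$$\sum_i\Delta_i^2\hat R(\lambda_i)^2\le C\max_{j\le2s-1}|\hat\beta_j-\beta_j|. \tag{4}$$

Every run in the chains $\hat\beta_j$ and $N_j$ contributes one of the terms of
$$\tau=\sum_{j=0}^{2s-1}\frac{\rho^j}{n}+\sum_{j=1}^{2s}\frac{\rho^j}{d_Z}+\sum_{j=1}^{2s-1}\frac{\rho^j}{d_W}.$$
If $\tau\le1$, all these chains have variance at most $C\tau$, and (3) and (4) bound the risk by $C\sqrt\tau$. If $\tau>1$, use the defaults. Thus
$$\mathcal R_T\le C\min\{1,\sqrt\tau\}.$$

For Theorem (5.1), we may assume $n=Ln_T$ with $L\ge1$. Then $\rho=L^{-2}\min\{d_Z^{1/(2s)},d_W^{1/(2s-1)}\}$, so each term in the last two sums is at most $L^{-2}$. Each term in the first sum satisfies
$$\rho^j/n=\sqrt{(\rho^{j+1}/d_Z)(\rho^j/d_W)}\le L^{-1}.$$
Hence $\tau\le C/L$.

For Theorem (5.2-ii), we have $\rho\ge1$, so the last term of each sum is its largest. These three terms equal $\rho^{2s}/d_Z$ times $n/d_W$, $1$ and $(n/d_W)^2$. Hence $\tau\le C\rho^{2s}/d_Z$. ∎

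### 8.3 Upper Bound in Theorem (5.2-i)

Since $d_Z,d_W\le n$, Lemma (8.1) bounds the variance of every chain of bounded length by $C/n$.

For $1\le j\le s$, estimate $\sum_i\lambda_i^j=\operatorname{tr}(\Gamma^*\Gamma)^j$ using $2j$ independent copies of $\hat\Gamma$, and expand into means and centered parts. A random term containing a mean factor can be cut at that factor, using the singular value decomposition of $\Gamma$. This writes it as a sum of $s$ chains with deterministic ends, so its variance is at most $C/n$.

The remaining term has all factors centered. The second moment of a multilinear form in independent centered variables is monotone in each covariance. We may therefore replace the covariances by their bounds in (2). In eigenbases of $\Sigma_Z,\Sigma_W$, the second moment is then
$$(C/n)^{2j}(\operatorname{tr}\Sigma_Z^2\operatorname{tr}\Sigma_W^2)^j\le C\rho^j .$$
Each trace thus has mean squared error at most $Cn^{-2\eta}$.

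Fit $\hat\lambda\in[\kappa^{-2},1]^s$ to these $s$ power sums in the maximum norm. By Newton's identities, the coefficients of $\hat Q-Q$ are bounded by $C$ times the largest trace error. Hence $\mathbb E\hat R(\lambda_i)^2\le Cn^{-2\eta}$.

Replace $\hat R$ by a product of $\lceil1/(2\eta)\rceil$ independent copies, and run the remaining stages of Algorithm (4.1) with its coefficients. Every term in (3) is now at most $C/n$. The outcome bridge is handled in the same way. ∎

### 8.4 Proof of Theorem (5.4)

Since $d_Z,d_W\ge n$, the full set $I$ gives the largest summand in Lemma (8.1). Up to constants, the variances of $\hat\alpha_j,\hat\beta_j,\hat\chi_j$ are therefore bounded by
$$v(\alpha_j)=\rho^{j+1}/d_W,\qquad v(\beta_j)=\rho^{j+1}/d_Z,\qquad v(\chi_j)=\rho^{j+1}/n .$$
Fit $(\sigma_i,g_i,\Delta_i)_{i\le s}\in([1/\kappa,1]\times[-2,2]^2)^s$ to these estimates for $j\le2s-1$, by minimizing the largest discrepancy divided by $\sqrt v$. Return $\hat y+\hat\theta$, where $\hat\theta$ is the fitted value of $\theta=\sum_ig_i\Delta_i/\sigma_i$.

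Let a dot denote a fitted moment minus the true one. The true parameters are feasible, so each such difference is at most $\Xi\sqrt v$ in absolute value, for a random variable $\Xi$ with $\mathbb E\Xi^2\le C$.

List the fitted and true triples together, with signs $+$ and $-$ respectively, and set
$$F(t)=t\sum_{i=1}^{2s}\frac{\pm g_i^2}{t-\lambda_i}\sum_{i=1}^{2s}\frac{\pm\Delta_i^2}{t-\lambda_i}-\Big(\sum_{i=1}^{2s}\frac{\pm\sigma_ig_i\Delta_i}{t-\lambda_i}\Big)^2 .$$
The diagonal terms combine to $g_i^2\Delta_i^2/(t-\lambda_i)$. Hence $\Pi F$ is a polynomial, where $\Pi(t)=\prod_{i\le2s}(t-\lambda_i)=\sum_k\Pi_kt^k$. Also, $F(0)=-(\hat\theta-\theta)^2$.

Reading off the constant term of $\Pi F$ from its expansion at infinity gives
$$\Pi(0)(\hat\theta-\theta)^2=\sum_{k=1}^{2s}\Pi_k\Big(\sum_{i+j=k-2}\dot\chi_i\dot\chi_j-\sum_{i+j=k-1}\dot\alpha_i\dot\beta_j\Big).$$
For every pair on the right, the product of the two values of $v$ is at most $\rho^{2s}/n^2$. Since $\Pi(0)\ge\kappa^{-4s}$ and the $\Pi_k$ are bounded, $(\hat\theta-\theta)^2\le C\,\Xi^2\rho^s/n$. The error of $\hat y$ adds at most $C/n$. ∎

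## 9 LOWER BOUNDS

### 9.1 A Layered Family of Proxy Models

Let $V_1,\dots,V_{2s}$ be disjoint *layers* of vertices. Odd layers have $\lfloor d_W/(2s)\rfloor$ vertices, and even layers have $\lfloor d_Z/(2s)\rfloor$. Each vertex has a spin $\xi_v\in\{\pm1\}$.

The proxy $W=(v,\omega)$ consists of a vertex in an odd layer and a sign. The proxy $Z=(v',\zeta)$ consists of a vertex in an even layer and a sign. This uses at least half of the available levels, and the rest have probability zero. Define vectors in $\mathbb R^s$ by
$$\mathbf w=\omega\xi_v\mathbf e_l\quad(v\in V_{2l-1}),\qquad \mathbf z=\zeta\xi_{v'}\mathbf e_l\quad(v'\in V_{2l}).$$

Choose strengths $t_0,t_{2s}\in[0,1]$. Set $t_1=\dots=t_{2s-1}=1$, except that either $t_1$ or $t_{2s-1}$ equals a parameter $m\in[1/2,1]$. Let $M$ be the $s\times s$ upper bidiagonal matrix with $M_{ll}=t_{2l-1}$ and $M_{l,l+1}=t_{2l}$. The entries of $M^{-1}$ have modulus at most $2$, and
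$$\iota:=(M^{-1})_{1s}=(-1)^{s-1}/m .$$

Identify the values of $U$ with the vertices $\mathbf u$ of a regular simplex in $\mathbb R^s$, scaled to have uniform mean $0$ and second moment $I$. Let $A$ be uniform on $\{0,1\}$, let $Y\in\{\pm1\}$, and put $\epsilon=1/(3s)$. Relative to uniform measures, define
$$p(u,z\mid A)=1+\epsilon\langle\mathbf u,\ M^\top\mathbf z+(1-A)t_0\mathbf e_1\rangle,$$
$$p(w,y\mid u,z,A)=1+\epsilon\langle\mathbf u,\ \mathbf w+Ay\,t_{2s}M^{-1}\mathbf e_s\rangle .$$
Both are probability densities with values in $[0,2]$. The second does not involve $z$, and its $W$-marginal does not involve $A$. Given $A=1$, the variable $U$ is uniform. Assumptions (3.1) and (3.3) follow.

Averaging over $\mathbf u$ gives the observed density
$$p(z,w,y\mid A)=1+\epsilon^2\big[(1-A)t_0\mathbf w_1+\mathbf z^\top M\mathbf w+At_{2s}\,y\,\mathbf z_s\big]. \tag{5}$$
Under the uniform measures, $\mathbf z$ and $\mathbf w$ have mean $0$ and second moment $I/s$. Consequently
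$$\sigma_s(\Gamma)\ge\epsilon^2\sigma_s(M)/(4s)\ge1/(72s^4),$$
which is Assumption (3.2). Every choice of spins thus belongs to the categorical model.

Direct integration gives
$$f=\tfrac12\epsilon^2t_0t_{2s}\iota,\qquad r(w)=1+\tfrac12\epsilon^2t_0\mathbf w_1. \tag{6}$$
For candidate bridges, let $\Phi$ and $H$ be the uniform averages of $\varphi(z)\mathbf z$ and $h(w)\mathbf w$. By (5),
$$\mathcal L_T(\varphi)\ge\frac{\epsilon^4}{s}\big|M^\top\Phi-\tfrac12t_0\mathbf e_1\big|^2\ge c\,\big(\Phi_s-\tfrac12t_0\iota\big)^2, \tag{7}$$
$$\mathcal L_O(h)\ge\frac{\epsilon^4}{s}\big|MH-t_{2s}\mathbf e_s\big|^2\ge c\,\big(H_1-t_{2s}\iota\big)^2. \tag{8}$$
Here $\Phi_s$ is linear in the spins of $V_{2s}$, and $H_1$ is linear in those of $V_1$.

*Lower bound in Theorem (5.2-i).* Fix the spins, take $t_0=t_{2s}=1$, and compare $m=1$ with $m=1-c/\sqrt n$. The densities (5) are bounded below and differ by $O(c/\sqrt n)$. By (6)–(8), each of our risks dominates a constant times the risk of estimating $1/m$. Le Cam's two-point bound gives order $1/n$. ∎

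From now on, give the spins independent uniform priors.

*Proof of Proposition (5.3).* Take $t_0=1$ and $n\le|V_1|/2$. At least half of $V_1$ is absent from the sample, and the spins of absent vertices remain uniform given the data. By (6), the Bayes risk is at least $\epsilon^4/(8s)$. ∎

### 9.2 The Key Lemma

The density (5) is the average of three densities, each retaining one term of the bracket with coefficient $\delta=3\epsilon^2\le1/3$. We reveal which of the three generated each record. A record is then either pure noise, or noise together with one sign-valued *report* of one of these kinds:

- $\omega$, with mean $\delta t_0\xi_v$, for $v\in V_1$;
- $\omega\zeta$, with mean $\delta t_j\xi_v\xi_{v'}$, for vertices in adjacent layers $V_j,V_{j+1}$;
- $\zeta Y$, with mean $\delta t_{2s}\xi_{v'}$, for $v'\in V_{2s}$.

Let $D$ consist of all the $(A_i,Z_i,W_i)$ and the revealed labels. It contains reports of the first two kinds only. Set $t_0=\gamma$ and $t_{2s-1}=m$, and write $P_m,\mathbb E_m$ for the joint law of the spins and the data.

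**Lemma 9.1.** Suppose that one of the following holds, for a sufficiently small constant $c_1>0$:

(a) $n\le c_1n_T$ and $\gamma=1$;

(b) $d_Z,d_W\ge n^{1+\eta}$, $n\ge n_0$, and $\gamma^2=c_1\min\{1,\rho^s/\sqrt{d_Z}\}$.

Then every $S=b_0+\sum_{v\in V_{2s}}b_v\xi_v$ whose coefficients are functions of $D$ satisfies
$$\sup_{m\in[1/2,1]}\mathbb E_m(S-\gamma/m)^2\ge c\gamma^2 .$$

*Proof.* We show that the data say little about $m$, while the posterior mean of $S$ is essentially a polynomial in $m$ of bounded degree. Such a polynomial cannot track $1/m$.

**Step 1: The report graph.** Draw each report of the second kind as an *edge*, and each report of the first kind as a *stub* at its vertex. The law of this multigraph depends on neither the spins nor $m$.

An *excursion* is a path from $V_1$ to $V_1$ that visits $V_{2s}$, so it has at least $4s-2$ edges. A *return* is an excursion together with a stub at each end.

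The vertices of a record are uniform and independent. There are at least $d_W/4$ vertices in odd layers and at least $d_Z/4$ in even layers. Counting choices of vertices and distinct records gives the following bounds.

| Subgraph with $2j$ edges | Expected number is at most |
|---|---|
| Cycle, including a double edge | $(16/\rho)^j$ |
| Path with both ends in even layers | $d_Z(16/\rho)^j$ |
| Path with both ends in odd layers | $d_W(16/\rho)^j$ |
| Path with a stub at each end | $d_Z(16/\rho)^{j+1}$ |

In both cases (a) and (b), $\rho$ is large. Summing over $j$, the expected numbers of cycles, excursions and returns are at most
$$C/\rho,\qquad Cd_W\rho^{-(2s-1)},\qquad Cd_Z\rho^{-2s}. \tag{9}$$

**Step 2: Expansion on a tree.** Condition on the graph and consider a tree component. For an edge or stub $e$, let $o_e$ be its report, $t_e$ its strength, and $\xi_e$ the product of its spins. Relative to uniform reports, define
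$$\Lambda(m)=\mathbb E_\xi\prod_e(1+\delta t_eo_e\xi_e),\qquad \Lambda_v(m)=\mathbb E_\xi\,\xi_v\prod_e(1+\delta t_eo_e\xi_e).$$
The likelihood of the component is $\Lambda(m)$, and $\mathbb E_m[\xi_v\mid D]=\Lambda_v(m)/\Lambda(m)$.

Expand the products. A set of edges and stubs contributes to $\Lambda$ only if it has even degree at every vertex. In a tree, such a set splits into edge-disjoint paths that join its stubs in pairs. A set contributing to $\Lambda_v$ has one further path, from $v$ to a stub.

Only edges that meet $V_{2s}$ carry the parameter $m$. Therefore, **in a component without a return**, $\Lambda$ does not depend on $m$. In such a component, $\mathbb E_m[\xi_v\mid D]$ is a polynomial in $m$ whose degree is at most the length of the longest path.

**Step 3: Polynomials cannot invert.** For an integer $K$, fix a set $\mathcal M$ of $K+2$ points in $[1/2,1]$. Every polynomial $\pi$ of degree at most $K$ satisfies
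$$\sum_{m\in\mathcal M}(\pi(m)-\gamma/m)^2\ge c_K\gamma^2. \tag{10}$$
Indeed, the nonzero polynomial $m\pi(m)-1$ has at most $K+1$ roots. The vector $(1/m)_{m\in\mathcal M}$ thus has positive distance from the subspace of polynomial values.

**Step 4: Case (a).** Here
$$\rho\ge c_1^{-2}\min\{d_Z^{1/(2s)},d_W^{1/(2s-1)}\}.$$
By (9), cycles are unlikely, and so are either excursions or returns. A path with $4s+1$ edges contains paths of both end types with $4s$ edges, so one exists with probability at most $\min\{d_Z,d_W\}(16/\rho)^{2s}$.

For small $c_1$, the graph is therefore, with probability at least $1/2$, a forest with no return and no path longer than $4s$. On this event, the law of $D$ does not depend on $m$, and $\mathbb E_m[S\mid D]$ is a polynomial of degree at most $4s$. Jensen's inequality and (10) finish this case.

**Step 5: The graph in case (b).** Let $K=\lceil2/\eta\rceil$. A component with more than $K$ reports contains $K+1$ reports that can be ordered so that each, after the first, shares a vertex with an earlier one. The probability of this is at most
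$$n^{K+1}\big(8K/\min\{d_Z,d_W\}\big)^K\le C/n .$$
Combine this with (9) and Markov's inequality. With probability at least $1/2$, the graph is a forest, each component has at most $K$ reports, and at most $B=Cd_Z\rho^{-2s}$ components contain a return. Fix such a graph, and note that $B\gamma^4\le Cc_1^2$.

Every nonempty set contributing to $\Lambda$ contains at least two stubs. Every set contributing to $\Lambda_v$ contains an odd number of stubs. Also, $\Lambda\ge2^{-K}$. Hence, uniformly in $m$ and the reports,
$$\Lambda(m)=1+O(\gamma^2),\qquad \mathbb E_m[\xi_v\mid D]=\gamma\pi_v(m)+O(\gamma^3), \tag{11}$$
where $\pi_v$ is a polynomial of degree at most $K$.

**Step 6: Conditional risk in case (b).** Use (11) in components with a return, and the exact polynomials of Step 2 elsewhere. Write $\|b\|^2=\sum_{v\in V_{2s}}b_v^2$. By Cauchy–Schwarz, there is a polynomial $\pi_D$ of degree at most $K$ with
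$$|\mathbb E_m[S\mid D]-\pi_D(m)|\le C\|b\|\sqrt B\,\gamma^3\le C\|b\| .$$

Given $D$, different components are independent. Within each, the posterior density of the spins relative to the uniform law is at least $3^{-K}$. Thus $\operatorname{Var}_m(S\mid D)\ge3^{-K}\|b\|^2$, and so
$$(\pi_D(m)-\gamma/m)^2\le C\,\mathbb E_m[(S-\gamma/m)^2\mid D].$$
By (10), for every value of $D$ with this graph,
$$\sum_{m\in\mathcal M}\mathbb E_m[(S-\gamma/m)^2\mid D]\ge c\gamma^2. \tag{12}$$

**Step 7: Indistinguishability.** Only components with a return have a likelihood that depends on $m$. By (11), each contributes $O(\gamma^4)$ to the squared Hellinger distance between the conditional laws of $D$ at two values of $m$. The total is at most $CB\gamma^4\le Cc_1^2$.

For small $c_1$, the pointwise minimum of the $K+2$ conditional laws therefore has mass at least $1/2$. Integrate (12) against this minimum, and then average over the graph. ∎

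### 9.3 Lower Bounds in Theorems (5.1) and (5.2-ii)

*Treatment bridge.* Take $t_{2s}=0$. The outcomes are then independent noise, and we may condition on them. For any learner $\hat\varphi$, the quantity $2(-1)^{s-1}\Phi_s$ has the form $S$ of Lemma (9.1). By (7), the worst-case risk is at least $c\gamma^2$.

*Weighting estimators.* Take $t_{2s}=1$. Given $D$ and the spins, each $Y_i$ has mean either $0$ or $\delta\zeta_i\xi_{v'}$ with $v'\in V_{2s}$. Hence $\mathbb E[\hat f\mid D,\xi]$ has the form $S$. By (6), $f$ is a fixed nonzero multiple of $\gamma/m$. Jensen's inequality and Lemma (9.1) again give $c\gamma^2$.

*Outcome bridge.* Reverse the order of the layers, taking $t_{2s}=\gamma$ and $t_1=m$. Reports of the third kind now serve as stubs. Lemma (9.1) holds for affine functions of the spins of $V_1$, with $d_Z$ and $d_W$ exchanged. Take $t_0=0$ and apply (8).

*Imputation estimators.* In the reversed family take $t_0=1$. The treatments and the treated records have the same joint law with the spins as when $t_0=0$. Given these data and the spins, (5) shows that the mean of an imputation estimator is affine in the spins of $V_1$. Jensen's inequality, (6) and the reversed lemma apply.

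Case (a) gives the lower bounds of Theorem (5.1), and case (b) gives those of Theorem (5.2-ii). ∎
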